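# Why Double? The Right Number of Doubly Robust Layers for Contextual Bandit Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The double doubly robust (DDR) estimator of Kim, Lee and Paik (2023) applies one doubly robust correction twice to the same bandit data. We determine what each application achieves. Consider $t$ rounds of $d$-dimensional contexts, with selection probabilities bounded below. For linear rewards, $k$ applications leave a worst-case prediction error of order $1+\sqrt d\,(d/t)^{\min(k,2)/2}$ times the nonadaptive error. The second layer therefore shortens the burn-in from $d^2$ to $d^{3/2}$ rounds, and further layers gain nothing. Their fixed point, inverse-probability-weighted least squares, has the same threshold.

This saturation is information-theoretic. For estimators that see the unordered design and a finite-dimensional family of probability-weighted reward totals, the minimax factor is $1+\sqrt d\,(d/t)^r$. Here $r$ is the largest integer for which $\pi^{-1},\dots,\pi^{-r}$ are all available as weights. Thus DDR is optimal for the statistics it uses, and improving on it requires squared inverse probabilities. For curved mean functions, the threshold is $d^2$ at every positive depth.

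## 1 Introduction

A contextual bandit algorithm chooses its data by looking at earlier rewards. This dependence can inflate the error of a single prediction by a factor of $\sqrt d$. The method of Auer (2002) avoids the inflation by excluding observations from each estimate. Doubly robust (DR) methods keep all observations and fill in the rewards of the unplayed arms.

Kim, Lee and Paik (2023) proposed a distinctive DR estimator. It starts from the maximum likelihood estimator (MLE), imputes every past round with it, and refits. It then imputes every past round with the refitted value and refits again. Their analysis gives a dimension-free prediction bound after a burn-in of order at least $d^4$.

We ask why the correction should be applied exactly twice. Would once suffice? Would three times, or infinitely many, do better? Table 1 gives the answers.

**Table 1.** Rounds needed for a dimension-free prediction error when the contexts have leverage of order $d/t$.

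| Estimator | Model | Rounds |
|---|---|---|
| DDR, burn-in stated by Kim, Lee and Paik (2023) | GLM | at least $d^4$ |
| MLE | Linear | no number suffices |
| One layer | Linear | $\Theta(d^2)$ |
| Two or more layers, or weighted least squares | Linear | $\Theta(d^{3/2})$ |
| Best use of the weights $1,\pi^{-1},\dots,\pi^{-r}$ | Linear | $\Theta(d^{1+1/(2r)})$ |
| One or more layers | Curved GLM | $\Theta(d^2)$ |

Our contributions are the following.

- We find the worst-case error at every depth up to constants (Theorem 5.1 and Corollary 5.5). An $\varepsilon$-greedy policy with i.i.d. contexts already meets the $d^{3/2}$ barrier (Proposition 5.2).
- We find the minimax error for every finite-dimensional space of probability weights containing the constants (Theorem 5.4). The lower bound shows that DDR is optimal in its class. The upper bound gives estimators that pass the barrier.
- For curved generalized linear models (GLMs), we reduce the burn-in to the sharp order $d^2$, which one layer attains (Theorem 5.7).

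## 2 Prediction problem for generalized linear contextual bandits

In round $\tau\in[t]$, arm $i\in[N]$ has a context $X_{i,\tau}\in\mathbb R^d$, where $N\ge2$. Let $\mathcal H_\tau$ contain everything that precedes the draw of the arm $a_\tau$, including the internal randomization of the policy. The probabilities $\pi_{i,\tau}=\mathbb P(a_\tau=i\mid\mathcal H_\tau)$ are recorded. Write
$$X_\tau=X_{a_\tau,\tau},\qquad \pi_\tau=\pi_{a_\tau,\tau},\qquad w_{i,\tau}=\mathbb I(a_\tau=i)/\pi_{i,\tau}.$$
The reward is $Y_\tau=\mu(X_\tau^T\beta^*)+\eta_\tau$ for a known continuous nondecreasing function $\mu$. The goal is to estimate $x^T\beta^*$ at a fixed $x\in\mathbb R^d$.

The Gram matrix of all contexts and its maximal leverage are
$$W=\sum_{\tau,i}X_{i,\tau}X_{i,\tau}^T,\qquad h=\max_{\tau,i}\|X_{i,\tau}\|_{W^{-1}}^2 .$$
We call an error *dimension-free* if it is of the nonadaptive order $\sigma\|x\|_{W^{-1}}$, where $\sigma$ is the noise level.

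## 3 Related works

Kim, Kim and Paik (2021) impute each round with an estimate computed before that round. DDR imputes in sample and ignores the order of the rounds. The connection between weighted regression and double robustness is classical (Kang and Schafer 2007). Weighted regression on bandit data is studied by Dimakopoulou et al. (2019), Bibaut et al. (2021), Zhang, Janson and Murphy (2021), and Guo and Xu (2026). Those results concern regret, excess risk or fixed-dimensional asymptotics. We know of no earlier sharp dimension threshold for these estimators on adaptive data.

Nie et al. (2018) explain the negative bias of adaptively collected sample means. Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023) show that the factor $\sqrt d$ is unavoidable under unrestricted adaptivity. Our lower bounds hold although the selection probabilities are recorded and bounded below. Deshpande et al. (2018) reduce adaptive bias by using individual rewards in time order, which places their estimator outside our classes. Summaries of adaptive logs are also studied, for a different target, in arXiv:2612.49703.

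For nonadaptive logistic regression, Jun et al. (2021) obtain dimension-free bounds under a leverage condition of order $1/d$. Theorem 5.7 reaches the same condition under adaptive selection. With nonadaptive data, the exponent $3/2$ arises after bias correction (Lei and Ding 2021; Lin et al. 2024), and higher-order corrections go further (Chang and Kuchibhotla 2026). Those biases come from nonlinearity or misspecification. In our linear model, the bias comes entirely from adaptivity.

## 4 Proposed methods

### 4.1 The $k$-fold doubly robust estimator

Let $\widehat\beta^{(0)}$ be the MLE, which solves $\sum_\tau\{Y_\tau-\mu(X_\tau^T\beta)\}X_\tau=0$. Define $\widehat\beta^{(k+1)}$ as the solution of
$$\sum_{\tau,i}\Big\{(1-w_{i,\tau})\,\mu(X_{i,\tau}^T\widehat\beta^{(k)})+w_{i,\tau}Y_\tau-\mu(X_{i,\tau}^T\beta)\Big\}X_{i,\tau}=0. \tag{1}$$
Then $\widehat\beta^{(2)}$ is the DDR estimator, without its ridge penalty and initial truncation. A fixed point of (1) solves
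$$\sum_\tau\pi_\tau^{-1}\{Y_\tau-\mu(X_\tau^T\beta)\}X_\tau=0,$$
and we denote it by $\widehat\beta^{(\infty)}$. Put $\Delta_k=\widehat\beta^{(k)}-\beta^*$.

### 4.2 Estimators based on weighted reward totals

Suppose that the selection probabilities lie in $I_\gamma=[\gamma,1-(N-1)\gamma]$. Let $V$ be a finite-dimensional space of functions on $I_\gamma$ that contains the constants. A *$V$-estimator* is any function, possibly randomized, of

1. the multiset of the $t$ records $\big((X_{i,\tau},\pi_{i,\tau})_{i\in[N]},a_\tau\big)$, and
2. the totals $\sum_{\tau:X_\tau=z}f(\pi_\tau)Y_\tau$ for all $z\in\mathbb R^d$ and $f\in V$.

Define
$$r(V)=\max\{r\ge0:\ \pi^{-1},\dots,\pi^{-r}\in V\}.$$
Every $\widehat\beta^{(k)}$ is a $V$-estimator for $V=\operatorname{span}\{1,\pi^{-1}\}$, which has $r(V)=1$. So are its regularized, truncated, damped and extrapolated variants.

We now construct an estimator that uses $r\ge1$ inverse powers. It starts from rejection sampling, a standard device for bandit logs (Li et al. 2011). Given the data, let $\xi_\tau$ be independent Bernoulli variables with means $q_\tau=\gamma/\pi_\tau$, and set
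$$\Gamma=h^rW+\sum_\tau\xi_\tau X_\tau X_\tau^T .$$
For $z\in\mathbb R^d$, let $g_z(\Gamma)=x^T(\Gamma+zz^T)^{-1}z$ and $(D_zg)(\Gamma)=g(\Gamma)-g(\Gamma+zz^T)$. Define
$$c_\tau=\sum_{j=1}^r q_\tau^j\,\mathbb E_\xi\big[(D_{X_\tau}^{j-1}g_{X_\tau})(\Gamma)\big],\qquad 
\widehat\theta_r=x^T\widehat\beta^{(0)}+\sum_\tau c_\tau\big(Y_\tau-X_\tau^T\widehat\beta^{(0)}\big). \tag{2}$$
Each $c_\tau$ is a polynomial of degree at most $r$ in $\pi_\tau^{-1}$. Its coefficients depend only on $X_\tau$ and the multiset of records. Hence $\widehat\theta_r$ is a $V$-estimator whenever $r\le r(V)$.

## 5 Error analysis

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $N$ and $\gamma$.

### 5.1 An error bound for the $k$-fold estimator

**Assumption 1 (Exogenous contexts).** The contexts are fixed in advance, and $W$ is invertible.

**Assumption 2 (Overlap).** For some $\gamma\in(0,1/N)$, we have $\pi_{i,\tau}\ge\gamma$ for all $i$ and $\tau$.

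**Assumption 3 (Noise).** $\mathbb E[\eta_\tau\mid\mathcal H_\tau,a_\tau]=0$ and $\mathbb E[\eta_\tau^2\mid\mathcal H_\tau,a_\tau]\le\sigma^2$.

Assumption 1 covers i.i.d. context sets by conditioning on them. Suppose that they lie in the unit ball and that their average second moment has minimum eigenvalue $\phi$. Then Lemma D.1 gives $h\le2/(N\phi t)$ with probability at least $1-2de^{-\phi t/10}$. So $h=O(d/t)$ in the case $\phi^{-1}=O(d)$ treated by Kim, Lee and Paik (2023). The last appendix of that paper imposes a floor as in Assumption 2. We use none of its theorems.

**Theorem 5.1 (Error bound at every depth).** Suppose Assumptions 1–3 hold, $\mu(z)=z$, $\delta\in(0,1)$ and $h\le\gamma/\{10\log(4d/\delta)\}$. With probability at least $1-\delta$, simultaneously for all $k\in\{0,1,\dots,\infty\}$,
$$|x^T\Delta_k|\le \frac{C\sigma}{\delta}\,\|x\|_{W^{-1}}\Big(1+\sqrt d\,h^{\min(k,2)/2}\Big).$$

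Simple policies attain this bound. In the *one-hot design*, arm 1 has one of the contexts $e_1,\dots,e_d$ in each round, the other arms have context $0$, and $x=d^{-1/2}(1,\dots,1)^T$.

**Proposition 5.2.** Fix $k\in\{0,1,\dots,\infty\}$, and allow the constants to depend on $k$. Let $\mu(z)=z$ and $\beta^*=0$, with i.i.d. standard normal noise. Consider a one-hot design in which each $e_j$ is offered between $3n/4$ and $2n$ times, where $n\ge C\log(2d)$. There is a policy satisfying Assumption 2 under which, with probability at least $3/4$,
$$|x^T\Delta_k|\ge\big(c\sqrt d\,n^{-\min(k,2)/2}-C\big)\|x\|_{W^{-1}}.$$
For $k\ne1$, the policy is $\varepsilon$-greedy with one update per coordinate.

These policies use neither $\beta^*$ nor future contexts. The condition on the counts holds with high probability for $t=nd$ i.i.d. uniform draws from $\{e_1,\dots,e_d\}$.

### 5.2 Key derivations for the error bound

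The estimators commute with linear changes of coordinates, so we take $W=I$ and $\|x\|_2=1$. Define
$$M_\tau=\sum_i(1-w_{i,\tau})X_{i,\tau}X_{i,\tau}^T,\qquad S_\tau=X_\tau\eta_\tau/\pi_\tau .$$
Let $M$ and $S$ be their sums, and let $M_{<\tau}$ and $S_{<\tau}$ be the partial sums. For linear rewards, (1) becomes
$$\Delta_{k+1}=S+M\Delta_k, \tag{3}$$
and $\Delta_\infty$ is a fixed point of this recursion.

Inverse weighting fixes the conditional mean of $w_{i,\tau}$, so $M$, $S$ and $MS$ are martingale sums under every policy. The policy still controls the second moment $1/\pi_{i,\tau}$. That moment first produces a drift in $M^2$, which is the source of the saturation.

**Lemma 5.3.** If $h\le\gamma$, then for every fixed unit vector $u$,
$$\mathbb E(u^TS)^2\le\frac{\sigma^2}{\gamma},\qquad \mathbb E\|Mu\|^2\le\frac h\gamma,$$
$$\mathbb E(u^TMS)^2\le\frac{9\sigma^2h}{\gamma^2},\qquad \mathbb E\Big\|\Big(M^2-\sum_\tau M_\tau^2\Big)u\Big\|^2\le\frac{4h^2}{\gamma^2}.$$

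*Proof.* For an $\mathcal H_\tau$-measurable matrix $B$ and vector $z$,
$$\begin{aligned}
\mathbb E[\|BM_\tau z\|^2\mid\mathcal H_\tau]&\le\gamma^{-1}\sum_i\|BX_{i,\tau}\|^2(X_{i,\tau}^Tz)^2,\\
\mathbb E[(z^TS_\tau)^2\mid\mathcal H_\tau]&\le\sigma^2\gamma^{-1}\sum_i(X_{i,\tau}^Tz)^2 .
\end{aligned}\tag{4}$$
Summing over $\tau$ gives the first two claims, also for partial sums. Second moments of a martingale increase and the contexts are fixed, so
$$\sum_{\tau,i}\mathbb E(X_{i,\tau}^TM_{<\tau}u)^2\le\sum_{\tau,i}\mathbb E(X_{i,\tau}^TMu)^2=\mathbb E\|Mu\|^2\le h/\gamma. \tag{5}$$

Write $u^TMS$ as three martingale sums:
$$\sum_\tau u^TM_\tau S_{<\tau}+\sum_\tau u^TM_{<\tau}S_\tau+\sum_\tau u^TM_\tau S_\tau. \tag{6}$$
The first has second moment at most $\sigma^2h/\gamma^2$, by (4) and $\mathbb E(X_{i,\tau}^TS_{<\tau})^2\le\sigma^2h/\gamma$. The second has the same bound by (4) and (5). The third has second moment at most $\sigma^2h\gamma^{-2}\sum_\tau\mathbb E\|M_\tau u\|^2\le\sigma^2h/\gamma^2$. This proves the third claim.

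The last vector equals $\sum_\tau M_\tau M_{<\tau}u+\sum_\tau M_{<\tau}M_\tau u$. Each of these martingale sums has second moment at most $h^2/\gamma^2$. For the first, use (4) and (5). For the second, use (4) and $\mathbb E\|M_{<\tau}X_{i,\tau}\|^2\le h^2/\gamma$. ∎

*Proof of Theorem 5.1.* We have $\|M_\tau\|\le h/\gamma$ and $\sum_\tau\mathbb E[M_\tau^2\mid\mathcal H_\tau]\preceq(h/\gamma)I$. Lemma D.1 gives
$$\mathbb P(\|M\|>1/2)\le2de^{-\gamma/(10h)}\le\delta/2. \tag{7}$$
Assume $\|M\|\le1/2$. Then $\sum_\tau X_\tau X_\tau^T\succeq\gamma(I-M)\succeq\gamma I/2$. Put $\widetilde S=\sum_\tau X_\tau\eta_\tau$. By (3),
$$\sup_k\|\Delta_k\|\le 2\|\widetilde S\|/\gamma+2\|S\|. \tag{8}$$
The right side has second moment at most $C\sigma^2d$.

The inequality $(B-B')^2\preceq2B^2+2B'^2$ for symmetric matrices gives
$$\sum_\tau M_\tau^2\preceq(2h/\gamma)(2I-M)\preceq(5h/\gamma)I.$$
Finally, (3) gives $x^T\Delta_1=x^TS+(Mx)^T\Delta_0$ and, for $k\ge2$,
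$$x^T\Delta_k=x^TS+x^TMS+(M^2x)^T\Delta_{k-2}.$$
Apply Markov's inequality to the right side of (8) and to the four quantities in Lemma 5.3, each with failure probability $\delta/10$. ∎

### 5.3 The minimax error for weighted reward totals

Fix $t=nd$ with $n$ an integer. Consider all linear instances that satisfy Assumptions 1–3 and $h\le1/n$. An instance specifies the contexts, $x$, $\beta^*\in\mathbb R^d$, the policy and the noise. Let $\mathcal E(\widehat\theta)$ be the infimum of the numbers $\epsilon$ such that, on every instance,
$$\mathbb P\big(|\widehat\theta-x^T\beta^*|\le\epsilon\,\sigma\|x\|_{W^{-1}}\big)\ge3/4 .$$

**Theorem 5.4 (Minimax error).** Let $V$ be as in Section 4.2. If $t\ge Cd\log(2d)$, then
$$\inf_{V\text{-estimators }\widehat\theta}\mathcal E(\widehat\theta)\ \asymp\ 1+\sqrt d\,\Big(\frac dt\Big)^{r(V)},$$
with constants depending only on $N$, $\gamma$ and $V$. The rate is attained by $\widehat\theta_{r(V)}$, or by the MLE if $r(V)=0$.

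**Corollary 5.5.** If $t\ge Cd\log(2d)$, then uniformly in $k\in\{0,1,\dots,\infty\}$,
$$\mathcal E\big(x^T\widehat\beta^{(k)}\big)\asymp1+\sqrt d\,(d/t)^{\min(k,2)/2}.$$
DDR is minimax optimal up to constants for $V=\operatorname{span}\{1,\pi^{-1}\}$, and for every finite-dimensional enlargement of this space that omits $\pi^{-2}$.

*Proof.* Theorem 5.1 gives the upper bounds. Theorem 5.4 gives the lower bound for $k=0$ with $V=\operatorname{span}\{1\}$, and for $k\ge2$ with $r(V)=1$. For $k=1$, combine it with Proposition 5.2. ∎

**Remark 5.6.** The criterion $\mathcal E$ asks for an error proportional to the noise, whatever the size of the signal. This is the purpose of imputation, and the lower bound needs it. By (4), imputing with the constant $0$ gives error $O\big((\sigma+\max|X_{i,\tau}^T\beta^*|)\|x\|_{W^{-1}}\big)$. The estimators $\widehat\beta^{(k)}$ are translation equivariant, so their lower bounds already hold at $\beta^*=0$.

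### 5.4 An error bound for curved mean functions

**Assumption 4 (Mean function and bounded noise).** We have $|\eta_\tau|\le\sigma$. Within distance $1$ of every $X_{i,\tau}^T\beta^*$, the function $\mu$ is twice continuously differentiable, with $0<\kappa\le\mu'\le L_1$ and $|\mu''|\le L_2$.

**Theorem 5.7.** Suppose Assumptions 1–4 hold.

(a) Let the constants also depend on $\sigma,\kappa,L_1,L_2$ and $\delta$. If $hd\le c$, then with probability at least $1-\delta$, all the estimators exist uniquely and
$$\sup_{1\le k\le\infty}|x^T\Delta_k|\le C\|x\|_{W^{-1}}.$$

(b) Suppose $\mu''(0)\ne0$, and let the constants also depend on $\mu$ and $\sigma$. For $t=nd\ge Cd\log(2d)$, there is an instance with $\beta^*=0$ and $h\le d/t$ such that, with probability at least $3/4$, every $k$ satisfies
$$|x^T\Delta_k|\ge(cd/\sqrt t-C)\|x\|_{W^{-1}}.$$

Part (b) is the classical curvature bias of the MLE. It has the same order as the adaptivity term left by one layer, so a second layer cannot lower the threshold.

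## A Proof of Proposition 5.2

**Step 1. The policy.** Let $p_-<p_+$ be the endpoints of $I_\gamma$. The policy treats the coordinates separately. On the first $\lfloor n/2\rfloor$ offers of $e_j$, it plays uniformly. Over this phase, let $U$ be the total reward of arm 1, and let $U'=\sum(1-w_{1,\tau})$.

Afterwards it plays arm 1 with probability $p_+$ if $U>0$, and with probability $p_-$ otherwise. For $k=1$, it uses the sign of $UU'$ instead. The other arms share the remaining probability equally.

**Step 2. The bias of one coordinate.** Suppose $e_j$ is offered $n_j$ times. Its coordinate satisfies the scalar form of (3), with
$$M=n_j^{-1}\sum(1-w_{1,\tau}),\qquad S=n_j^{-1}\sum w_{1,\tau}\eta_\tau,$$
and $\Delta_0$ equal to the sample mean. Set every $\Delta_k$ to zero if arm 1 is never played, an event of probability at most $e^{-cn}$.

The policy chooses between two nonadaptive schedules. Under each schedule, all moments of $\sqrt nM$, $\sqrt nS$ and $\sqrt n\Delta_k$ are bounded in $n$. The same therefore holds under the policy. By (6), $\mathbb ES=\mathbb E[MS]=0$. Hence
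$$\mathbb E\Delta_1=\mathbb E[M\Delta_0],\qquad \mathbb E\Delta_2=\mathbb E[M^2\Delta_0],$$
and $\mathbb E\Delta_k=\mathbb E[M^2S]+O(n^{-2})$ for $k\ge3$.

Take any sequence along which $n\to\infty$ and $n/(2n_j)\to\theta\in[1/4,2/3]$. The pair $(U,U')/\sqrt{n_j}$ converges to independent nondegenerate centered normals $(Z,Z')$. Given the first phase, the normalized second-phase sums have centered normal limits. The limit of the sum of $1-w_{1,\tau}$ is independent of the limits of the noise sums, and has variance $v_\pm=(1-\theta)(1/p_\pm-1)$. The fraction of offers on which arm 1 is played tends to $g_\pm=\theta/N+(1-\theta)p_\pm$.

Let $(v,g)$ be the values selected by the limiting sign. By uniform integrability, $n_j^{(\min(k,2)+1)/2}\,\mathbb E\Delta_k$ tends to
$$\mathbb E\frac Zg,\qquad \mathbb E\frac{ZZ'}g,\qquad \mathbb E\frac{(Z'^2+v)Z}{g},\qquad N\,\mathbb E[(Z'^2+v)Z]$$
for $k=0$, $k=1$, $k=2$ and $k\ge3$, respectively. All four limits are negative, because $g_+>g_-$ and $v_+<v_-$. Compactness gives $\mathbb E\Delta_k\le-cn^{-(\min(k,2)+1)/2}$ for all large $n$, uniformly in $n_j$.

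**Step 3. Summing the coordinates.** The coordinates are independent and have variance at most $C/n$. Also $\|x\|_{W^{-1}}\asymp n^{-1/2}$. Chebyshev's inequality completes the proof. ∎

## B Detailed proofs for Theorem 5.4

Write $r=r(V)$. Constants in this appendix may depend on $V$.

### B.1 The upper bound

Theorem 5.1 covers $r=0$. Let $r\ge1$, and take $W=I$ and $\|x\|_2=1$.

**Step 1. The coefficients telescope.** Fix $\tau$ and abbreviate $D=D_{X_\tau}$, $g=g_{X_\tau}$ and $\Gamma_\tau=\Gamma-\xi_\tau X_\tau X_\tau^T$. Averaging any function of $\Gamma$ over $\xi_\tau$ amounts to applying $1-q_\tau D$ and evaluating at $\Gamma_\tau$. So (2) gives
$$c_\tau=q_\tau\mathbb E_\xi[(1-q_\tau^rD^r)g(\Gamma_\tau)]=\mathbb E_\xi[\xi_\tau(1-q_\tau^rD^r)g(\Gamma_\tau)].$$
Let $\ell_\tau=X_\tau^T\Gamma^{-1}X_\tau$. When $\xi_\tau=1$, the Sherman–Morrison formula gives
$$g(\Gamma_\tau+jX_\tau X_\tau^T)=\frac{x^T\Gamma^{-1}X_\tau}{1+j\ell_\tau}.$$
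Therefore $c_\tau=\mathbb E_\xi\widetilde c_\tau$, where
$$\widetilde c_\tau=\xi_\tau(1-q_\tau^r\psi_\tau)\,x^T\Gamma^{-1}X_\tau,\qquad 
\psi_\tau=\sum_{j=0}^r\binom rj\frac{(-1)^j}{1+j\ell_\tau}=\prod_{j=1}^r\frac{j\ell_\tau}{1+j\ell_\tau}.$$
In particular, $0\le\psi_\tau\le\min(1,r!\,\ell_\tau^r)$. The error of the estimator is
$$\sum_\tau c_\tau\eta_\tau+e^T\Delta_0,\qquad e=\mathbb E_\xi\Big[\Big(h^rI+\sum_\tau\xi_\tau q_\tau^r\psi_\tau X_\tau X_\tau^T\Big)\Gamma^{-1}x\Big].$$

**Step 2. Bounding the two terms.** Generate the $\xi_\tau$ from auxiliary independent uniform variables, and put $J_\tau=\xi_\tau a_\tau\in\{0,\dots,N\}$. Given the past, $J_\tau$ takes each value in $[N]$ with probability $\gamma$. Thus the $J_\tau$ are i.i.d., and $(J_s)_{s>\tau}$ is independent of everything through round $\tau$.

The matrix $\Gamma$ is a function of $(J_\tau)$. By Lemma D.1, $\Gamma\succeq\gamma I/2$ except with probability $2de^{-\gamma/(10h)}\le Ch^{2r}$. We always have $\Gamma\succeq h^rI$.

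Conditionally on $(J_\tau)$, the terms $\widetilde c_\tau\eta_\tau$ are martingale differences. Jensen's inequality gives
$$\mathbb E\Big(\sum_\tau c_\tau\eta_\tau\Big)^2\le\sigma^2\,\mathbb E\sum_\tau\widetilde c_\tau^{\,2}\le\sigma^2\,\mathbb E[x^T\Gamma^{-1}x]\le C\sigma^2.$$

Since $\sum_\tau\xi_\tau X_\tau X_\tau^T\preceq I$, the vector averaged in $e$ has norm at most $Ch^r$ when $\Gamma\succeq\gamma I/2$. Its norm is always at most $2h^{-r}$. Hence $\mathbb E\|e\|\le Ch^r$. Markov's inequality, (7) and (8) now bound the error by $C\sigma(1+h^r\sqrt d)$ with probability at least $3/4$. ∎

### B.2 The lower bound

Use the one-hot design with $d$ blocks of $n$ consecutive rounds, where block $j$ offers $e_j$. The noise is i.i.d. standard normal. Then $h=1/n$ and $\|x\|_{W^{-1}}=n^{-1/2}$.

We construct two policies for one block. Their translation-invariant statistics have almost the same law, but the expectations of their sample means differ by order $n^{-r-1/2}$.

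**Step 1. A direction that the totals cannot see.** Point evaluations span the dual of any finite-dimensional function space, and $\pi^{-r-1}\notin V$. So there are distinct $p_1,\dots,p_m\in I_\gamma$ and $\alpha\in\mathbb R^m$ with
$$\sum_l\alpha_lf(p_l)=0\quad(f\in V),\qquad\sum_l\alpha_lp_l^{-r-1}=1. \tag{9}$$
In particular, $\sum_l\alpha_l=0$.

A round *at level $l$* plays arm 1 with probability $p_l$, and otherwise plays a uniformly chosen other arm. In a block, let $K_l$ and $K_l'$ count the level-$l$ rounds that do and do not play arm 1. Let $T_l$ be the sum of the noise over the former. Define
$$\overline T=\frac{\sum_lT_l}{\sum_lK_l},\qquad Z=\big(K,\ K',\ T-\overline TK \bmod \mathbb R\alpha\big),$$
with $\overline T=0$ if $K=0$.

By (9), the totals for $e_j$ are determined by $Z$ and $\beta_j^*+\overline T$. Our policies ignore the labels and rewards of the other arms, so these can be simulated given $K'$.

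For $K\ne0$, translating $T$ by $\theta K$ preserves $Z$ and adds $\theta$ to $\overline T$. Translating $T$ along $\alpha$ preserves both.

**Step 2. A polynomial identity.** For a polynomial $F$ in $u,v\in\mathbb R^m$, define a signed measure $\langle F\rangle$ on pairs $(K,K')$. Its mass at $(K,K')$ is the coefficient of $u^Kv^{K'}$ in $F$, multiplied by $\prod_lp_l^{K_l}(1-p_l)^{K_l'}$. Then
$$\langle u_l\partial_{u_l}F\rangle=K_l\langle F\rangle. \tag{10}$$
Put $P_l=u_l+v_l$. The measure $\langle v^\nu P^\lambda\rangle$ has a direct interpretation. Play $\nu_l+\lambda_l$ rounds at each level $l$, and restrict the law of the counts to the event that $\nu_l$ designated rounds at each level all miss arm 1.

Let $b=\lfloor n/(4m)\rfloor$ and $\Pi=(P_1\cdots P_m)^b$. For $B\subseteq[m]$, write $v^B=\prod_{l\in B}v_l$, $n_B=n-|B|$ and $\alpha_B=\sum_{l\notin B}\alpha_l$. Define
$$c_{B,l}=\frac{\alpha_l\mathbb I(l\notin B)-b\alpha_B/n_B}{n_B-mb},$$
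$$F=\Pi\sum_B(-1)^{|B|}v^B\sum_lc_{B,l}P_l^{\,n_B-mb},\qquad F_0=u_1\cdots u_m\,\Pi\,P_1^{\,n-m-mb}.$$
Note that $|c_{B,l}|\le C/n$ and $\sum_lc_{B,l}=\alpha_B/n_B$.

In the coordinates $(v,P)$, we have $\partial_{u_l}=\partial_{P_l}$. On the diagonal $P_1=\dots=P_m=z$,
$$\partial_{u_l}F=\alpha_l\sum_{B\not\ni l}(-1)^{|B|}v^Bz^{n_B-1}=\alpha_lz^{n-m}\prod_{l'\ne l}(z-v_{l'}).$$
Therefore the polynomials
$$H_l=u_l\partial_{u_l}F-\alpha_lF_0=\sum_{(\nu,\lambda)\in\mathcal L}H_l[\nu,\lambda]\,v^\nu P^\lambda \tag{11}$$
vanish on the diagonal. Equivalently,
$$\sum_\lambda H_l[\nu,\lambda]=0\quad\text{for all }l\text{ and }\nu. \tag{12}$$
The common index set $\mathcal L$ has size at most $C$, and all coefficients are bounded by $C$. Every index satisfies $|\nu|+|\lambda|=n$ and $\min_l\lambda_l\ge b-1$.

The total mass of $\langle F\rangle$ is obtained by setting $P_l=1$ and $v_l=1-p_l$. It equals
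$$\sum_B(-1)^{|B|}v^B\frac{\alpha_B}{n_B}=\int_0^1(1-y)^{n-m}\sum_l\alpha_l\prod_{l'\ne l}(p_{l'}-y)\,dy .$$
Near $y=0$, the sum in the integrand is
$$\prod_l(p_l-y)\sum_{j\ge0}y^j\sum_l\alpha_lp_l^{-j-1}=p_1\cdots p_m\,y^r+O(y^{r+1}),$$
by (9). This sum is a fixed polynomial in $y$, so the beta integral gives
$$\text{total mass of }\langle F\rangle=(1+o(1))\,r!\,p_1\cdots p_m\;n^{-r-1}. \tag{13}$$

**Step 3. Two policies.** Let $s=\gamma(b-1)/4$ and $E=\{K:\min_lK_l\ge2s\}$. For $K\in E$, let $\varphi_K$ and $\chi_K$ be the centered normal densities with covariances $\operatorname{diag}(K_l)$ and $\operatorname{diag}(K_l-s)$. If also $\max_lK_l\le b-1$, then
$$\frac{|\partial_l\chi_K(T)|}{\varphi_K(T)}\le2^{m/2}\frac{|T_l|}{s}\exp\Big(-\frac{\gamma^2T_l^2}{32s}\Big)\le\frac C{\sqrt n}. \tag{14}$$
Write $\mathcal L_\nu=\{\lambda:(\nu,\lambda)\in\mathcal L\}$. Policies $+$ and $-$ proceed as follows.

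1. Play $b-1$ rounds at each level. Call the resulting counts and noise totals $K^1$ and $T^1$.
2. Draw $\nu$ with probability $|\mathcal L_\nu|/|\mathcal L|$, and play $\nu_l$ rounds at each level $l$.
3. Draw $\lambda\in\mathcal L_\nu$, and play $\lambda_l-(b-1)$ rounds at each level $l$.

If $K^1\in E$ and stage 2 never played arm 1, the probability of $\lambda$ is
$$\frac1{|\mathcal L_\nu|}\Big(1\pm c_0\sqrt n\sum_lH_l[\nu,\lambda]\,\frac{\partial_l\chi_{K^1}(T^1)}{\varphi_{K^1}(T^1)}\Big).$$
Otherwise $\lambda$ is uniform.

By (12), these probabilities sum to one. By (14), the factor in parentheses lies in $[0,2]$ for a small constant $c_0$. For each fixed $\beta^*$, the noise totals are functions of past observations. Thus each $\beta^*$ and each sign define a valid instance.

**Step 4. Comparing the policies.** Given all counts, the noise totals of stages 2 and 3 are normal with covariance $\operatorname{diag}(K_l-K_l^1)$. Convolving $\partial_l\chi_{K^1}$ with this law gives $\partial_l\chi_K$, which depends only on the final counts.

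Use the interpretation of $\langle v^\nu P^\lambda\rangle$ from Step 2, and put $c_1=2c_0/|\mathcal L|$. The difference between the two laws of $(K,K',T)$ is
$$c_1\sqrt n\;\mathbb I(K\in E)\sum_l\langle H_l\rangle\,\partial_l\chi_K+\mathcal R .$$
The remainder $\mathcal R$ accounts for paths with $K^1\notin E$ and $K\in E$. Since $\mathbb P(K^1\notin E)\le Ce^{-cn}$, we have $\int(1+|\overline T|)\,d|\mathcal R|\le Ce^{-cn}$.

By (10) and (11), the main term equals
$$c_1\sqrt n\;\mathbb I(K\in E)\Big\{\langle F\rangle\,K\cdot\nabla\chi_K-\langle F_0\rangle\,\alpha\cdot\nabla\chi_K\Big\}.$$
By the invariances in Step 1, both directional derivatives integrate to zero against every bounded function of $Z$. Against $\overline T$, the first integrates to $-1$ and the second to $0$. The variation of $\langle F\rangle$ outside $E$ is at most $Ce^{-cn}$. With (13), we obtain for large $n$
$$\mathrm{TV}\big(\mathrm{Law}_+(Z),\mathrm{Law}_-(Z)\big)\le Ce^{-cn},\qquad |\mathbb E_+\overline T-\mathbb E_-\overline T|\ge cn^{-r-1/2}. \tag{15}$$
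Both policies have likelihood ratio at most $2$ with respect to the nonadaptive policy with $c_0=0$. Hence $\mathbb E_\pm\overline T^2\le C/n$.

**Step 5. From one block to the minimax bound.** Run the same policy independently in all blocks. Let $Z$ and $\overline T$ now collect the $d$ blocks.

Following the usual invariance argument, draw $\beta^*$ uniformly from $[-R,R]^d$ and put $\widehat b=\beta^*+\overline T$. The pair $(Z,\overline T)$ is independent of $\beta^*$. As $R\to\infty$, the total variation distance between the laws of $(\widehat b,Z)$ and $(\beta^*,Z)$ tends to zero. By (15) and $n\ge C\log(2d)$, the two laws of $(\widehat b,Z)$ are within $0.1$ for large $R$.

Suppose that a $V$-estimator $\widehat\theta$ has error at most $\epsilon/\sqrt n$ with probability at least $3/4$ on every instance. By Step 1, $U=x^T\widehat b-\widehat\theta$ is a randomized function of $(\widehat b,Z)$. It lies within $\epsilon/\sqrt n$ of $x^T\overline T$ with probability at least $3/4$.

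By Chebyshev's inequality, under each policy $U$ lies within $(\epsilon+C)/\sqrt n$ of $\mathbb E_\pm x^T\overline T$ with probability at least $0.7$. The two laws of $U$ are within $0.1$, so these intervals intersect. Then (15) gives
$$\epsilon+C\ge c\sqrt d\,n^{-r}.$$

Finally, under the uniform policy, the parameters $0$ and $x/(2\sqrt n)$ give Kullback–Leibler divergence at most $1/8$. Pinsker's inequality forces $\epsilon\ge1/4$. Together the two bounds give $\epsilon\ge c(1+\sqrt d\,n^{-r})$. ∎

## C Proof of Theorem 5.7

Take $W=I$ and $\|x\|_2=1$. Put $m_{i,\tau}(\Delta)=\mu(X_{i,\tau}^T(\beta^*+\Delta))-\mu(X_{i,\tau}^T\beta^*)$ and
$$F(\Delta)=\sum_{\tau,i}m_{i,\tau}(\Delta)X_{i,\tau},\qquad Z(\Delta)=\sum_{\tau,i}(1-w_{i,\tau})\,m_{i,\tau}(\Delta)X_{i,\tau}.$$
Equation (1) reads $F(\Delta_{k+1})=S+Z(\Delta_k)$. Let $\mathcal B$ be the ball of radius $R\sqrt d$ about zero. We choose $R$ below, and then take $c$ small enough that $R^2hd\le1$.

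**Step 1. A bound that is uniform over imputations.** Define $\Xi(u)=\sup_{\Delta\in\mathcal B}|u^T(S+Z(\Delta))|$. We claim that
$$\mathbb E\,\Xi(u)^4\le C\|u\|^4, \tag{16}$$
with $C$ independent of $R$. Azuma's inequality handles $u^TS$.

For $Z$, treat each arm $i$ separately. The variables $1-w_{i,\tau}$ are martingale differences in $[-1/\gamma,1/\gamma]$, and the fourth power of the supremum is convex in each of them. Replace them, from the last to the first, by $\varepsilon_\tau/\gamma$ with independent Rademacher signs $\varepsilon_\tau$. Each replacement can only increase the expectation. Lemma D.2 then bounds the $L^4$ norm of this arm's contribution by
$$CR\sqrt d\,\Big(\mathbb E\Big\|\sum_\tau\varepsilon_\tau(u^TX_{i,\tau})X_{i,\tau}\Big\|^4\Big)^{1/4}\le CR\sqrt{hd}\,\|u\|.$$
This proves (16).

**Step 2. All iterates stay in $\mathcal B$.** Let $H=\nabla F(0)\succeq\kappa I$. Note that $\sum_{\tau,i}\|X_{i,\tau}\|^4\le hd$. By (7), (16) and Markov's inequality, with probability at least $1-\delta$,
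$$\|M\|\le\tfrac12,\qquad \|\widetilde S\|^2+\sum_j\Xi(e_j)^2\le Cd,$$
$$\Xi(H^{-1}x)\le C,\qquad\sum_{\tau,i}\Xi(H^{-1}X_{i,\tau})^4\le Chd .$$
On this event, each defining equation sets the gradient of a convex function equal to a vector of norm at most $C\sqrt d$. For (1), this holds provided the previous iterate lies in $\mathcal B$.

Each gradient vanishes at zero, and each function is strongly convex on $\mathcal B$. The modulus is at least $\kappa\gamma/2$ for the MLE, $\kappa/2$ for the fixed point, and $\kappa$ for (1). For a sufficiently large constant $R$, each equation therefore has a unique solution, which lies in the interior of $\mathcal B$. Induction covers all $k$.

**Step 3. The curvature term.** Let $Q(z)=\{\sum_{\tau,i}(X_{i,\tau}^Tz)^4\}^{1/2}$. Then $Q^{1/2}$ is a norm and $Q(z)\le\sqrt h\|z\|^2$. Taylor's theorem and $W=I$ give $\|F(\Delta)-H\Delta\|\le L_2Q(\Delta)/2$ on $\mathcal B$. For $k\ge1$, it follows that
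$$\Delta_k=y_k+\rho_k,\qquad y_k=H^{-1}(S+Z(\Delta_{k-1})),\qquad\|\rho_k\|\le CQ(\Delta_k).$$
Step 2 gives $Q(y_k)\le C\sqrt{hd}$. Hence
$$Q(\Delta_k)\le2Q(y_k)+C\sqrt h\,Q(\Delta_k)^2\le C\sqrt{hd}+CR^2hd\;Q(\Delta_k).$$
For small $c$, the last term is absorbed. Thus $|x^T\Delta_k|\le\Xi(H^{-1}x)+C\sqrt{hd}\le C$, which proves (a).

**Step 4. The lower bound.** Give all arms the context $e_j$ in block $j$, and play uniformly. Take $\beta^*=0$, independent symmetric noise $\pm\sigma$, and $x=d^{-1/2}(1,\dots,1)^T$. Since $\sum_i(1-w_{i,\tau})=0$, every iterate equals the MLE.

The $j$th coordinate of the MLE is $g(\overline\eta_j)$, where $g(y)=\mu^{-1}(\mu(0)+y)$ and $\overline\eta_j$ is the mean noise in block $j$. Here $g''(0)\ne0$. With probability at least $1-2de^{-cn}$, all $|\overline\eta_j|$ are at most $\kappa/2$.

The variables $g(\overline\eta_j)\,\mathbb I(|\overline\eta_j|\le\kappa/2)$ are independent. They have mean $(1+o(1))g''(0)\sigma^2/(2n)$ and variance at most $C/n$. Since $\|x\|_{W^{-1}}=(Nn)^{-1/2}$ and $\sqrt{d/n}=d/\sqrt t$, Chebyshev's inequality proves (b). ∎

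## D Technical lemmas

**Lemma D.1** (Tropp 2011, Theorem 1.2). Let $B_\tau$ be symmetric $d\times d$ martingale differences with $\|B_\tau\|\le R$. Suppose that the sum of the conditional expectations of $B_\tau^2$ is almost surely at most $vI$. Then for $s>0$,
$$\mathbb P\Big(\Big\|\sum_\tau B_\tau\Big\|\ge s\Big)\le2d\exp\Big(-\frac{s^2/2}{v+Rs/3}\Big).$$

**Lemma D.2** (Ledoux and Talagrand 1991, Theorem 4.12). Let $\varphi_\tau$ be $1$-Lipschitz functions with $\varphi_\tau(0)=0$, and let $\mathcal A\subset\mathbb R^t$ be bounded. For independent Rademacher signs $\varepsilon_\tau$,
$$\mathbb E\sup_{a\in\mathcal A}\Big|\sum_\tau\varepsilon_\tau\varphi_\tau(a_\tau)\Big|^4\le16\,\mathbb E\sup_{a\in\mathcal A}\Big|\sum_\tau\varepsilon_\tau a_\tau\Big|^4 .$$

## E Limitations

1. The results concern prediction at a fixed context under a constant probability floor. They do not imply regret bounds. The dependence on $N$, $\gamma$, $\kappa$ and $\delta$ is not optimized.
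2. The lower bound of Theorem 5.4 uses a fixed context sequence and an unrestricted parameter. It does not cover estimators that retain individual rewards or the order of the rounds. For the $k$-fold estimators, Proposition 5.2 covers i.i.d. contexts at $\beta^*=0$.
3. The estimator (2) contains an expectation over auxiliary variables, and we do not bound the cost of approximating it. For $r=1$, DDR attains the same rate by solving three linear systems.
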